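# A Sharp Overspending Threshold for Individual Regret in Constrained Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum constrained Markov game of Ding et al. (2023), in which two players have unknown independent transitions, adversarial rewards, and one shared budget. Their guarantee bounds the sum of the players' optimality gaps. We ask whether *each* player can have no regret against every unilateral deviation that the budget admits, as constrained Nash equilibrium requires. The answer is a sharp threshold. Let $\xi$ be the slack of the constraint and $T$ the number of episodes. We give an efficient algorithm with $\tilde O(\sqrt T)$ regret for each player and, for large $T$, constraint violation at most $(1-2/e)\,\xi T$. No smaller constant is compatible with sublinear regret. If the constant is lowered by $\delta$, the minimax regret per episode is $\exp(-2/(e\delta))$ up to a factor polynomial in $\delta$. Without any violation, the players can compete with all deviations that keep joint spending within a fraction $e/(2e-2)\approx0.791$ of the slack, and this fraction is also optimal.

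## 1. Introduction

Constrained Markov games model agents that compete for reward while drawing on a common resource (Altman and Shwartz, 2000; Altman et al., 2005). Their solution concept is the constrained Nash equilibrium: no player gains from a deviation that fits in the part of the budget left by the other.

Ding et al. (2023) studied online learning in such games with unknown independent transitions and adversarial rewards. Their algorithm charges both players one Lagrange multiplier and has $\tilde O(\sqrt T)$ regret and violation. That regret is the *sum* of two gaps, each measured against the opponent's equilibrium policy in hindsight. It does not show that either player did well against the opponent it actually faced.

We examine the direct online counterpart of the equilibrium conditions. After $T$ episodes, each player compares its payoff with that of every fixed policy that would have met the budget, given what the opponent spent. Can both players be free of such regret? Without the constraint they can. With it, the usual impossibility result for adversarial constraints does not apply, because the utilities are stochastic and the algorithm controls both spenders.

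**Contribution.** We determine what individual regret costs in constraint violation. Let the slack $\xi$ be the budget minus the least the two players can spend per episode.

- We obtain $\tilde O(\sqrt T)$ regret for each player, with no worse dependence on the game's size than in Ding et al., and violation below $(1-2/e)\xi T\approx0.264\,\xi T$ for large $T$ (Theorem 2).
- The constant $1-2/e$ is optimal even for a centralized algorithm that knows the model. Our bounds also match in the second-order term, including its constant (Theorem 3, Corollary 4).
- Robustness to a *single* change of reward already forces this overspending, even in runs where the reward never changes (Theorem 5).
- For algorithms that must respect the budget, the optimal share of the slack available to deviations is $e/(2e-2)$ (Corollary 6).

**Related Work.** Our deviations are the safe deviations of Bernasconi et al. (2023), whose no-regret dynamics require that they not depend on the other players. Our lower bounds descend from the switching argument of Mannor et al. (2009). We know of no earlier threshold result for a shared budget. Appendix A gives further comparisons and credits the techniques we use.

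## 2. Problem Setup

The min-player (player 1) controls an MDP $(X,A,P_1)$ and the max-player (player 2) controls an MDP $(Y,B,P_2)$. Each state space has layers $0,\dots,L$, the first and last being singletons. Transitions move from one layer to the next. They are unknown and independent across players. We write $j$ for the opponent of player $i$.

In episode $t=1,\dots,T$, an adversary who sees the past chooses $r^t:X\times Y\times A\times B\to[0,1]$. The utility functions $c_1^t:X\times A\to[0,1]$ and $c_2^t:Y\times B\to[0,1]$ measure spending and are i.i.d. over episodes, with unknown means $c_1,c_2$. Each player runs a Markov policy on its own MDP. It then observes its trajectory and the functions $r^t$ and $c_i^t$. As in Ding et al., the players may exchange estimates between episodes.

A policy induces an occupancy measure $q(x,a,x')$ with marginal $q(x,a)$. Let $\Delta(P_i)$ be the polytope of these measures, and let $q_i^t$ be the one played in episode $t$. Inner products and norms are taken over state-action pairs. Player $i$ spends $\langle q_i,c_i\rangle$ in expectation, and the expected reward is

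$$\langle q_1\cdot q_2,r\rangle:=\sum_{\ell=0}^{L-1}\ \sum_{x\in X_\ell,\,y\in Y_\ell}\ \sum_{a\in A,\,a'\in B}q_1(x,a)\,q_2(y,a')\,r(x,y,a,a').$$

The shared constraint is $\langle q_1,c_1\rangle+\langle q_2,c_2\rangle\le b$, where $b\in(0,2L]$.

**Learning Performance.** The admissible deviations of player $i$ are

$$\mathcal U_i:=\Big\{u\in\Delta(P_i):\ \langle u,c_i\rangle+\frac1T\sum_{t=1}^T\langle q_j^t,c_j\rangle\le b\Big\}.\tag{1}$$

The individual regrets are

$$\mathrm{Regret}_1:=\max_{u\in\mathcal U_1}\sum_{t=1}^T\langle(q_1^t-u)\cdot q_2^t,r^t\rangle,\qquad \mathrm{Regret}_2:=\max_{u\in\mathcal U_2}\sum_{t=1}^T\langle q_1^t\cdot(u-q_2^t),r^t\rangle,$$

with $\max\emptyset=-\infty$. We set

$$\mathrm{Regret}(T):=\max\{0,\mathrm{Regret}_1,\mathrm{Regret}_2\},\qquad \mathrm{Violation}(T):=\Big[\sum_{t=1}^T\big(\langle q_1^t,c_1\rangle+\langle q_2^t,c_2\rangle-b\big)\Big]_+.$$

A pair played in every episode makes both quantities zero exactly when it is a constrained Nash equilibrium for $\sum_tr^t$. Ding et al. measure violation with the sampled utilities. With probability $1-p$, the two measures differ by $O(L\sqrt{T\ln(2/p)})$.

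**Assumption 1 (Feasibility).** Let $m_i:=\min_{q\in\Delta(P_i)}\langle q,c_i\rangle$. The slack $\xi:=b-m_1-m_2$ is positive.

Thus $\xi$ is the largest Slater constant. Our algorithm knows neither $\xi$ nor $m_1,m_2$.

## 3. Proposed Algorithm

Algorithm 1, Shrinking-Allowance Policy Optimization, restricts each player to policies that may still turn out to be admissible.

For intuition, take $m_1=m_2=0$ and rescale time to $[0,1]$. Let $C_i(\tau)$ be player $i$'s spending up to time $\tau$, divided by $T$. Every deviation that is admissible at the end costs at most $\xi-C_j(\tau)$. If both players spend at these rates, then $(C_1+C_2)'=2\xi-(C_1+C_2)$, and the final total is $2(1-1/e)\xi$. As an allowance shrinks, the benchmark weakens and the player may gain a lead over it. We use a price to convert that lead into further savings.

Given $p\in(0,1)$, define

$$\iota:=\ln\frac{4T(|X||A|+|Y||B|)}p,\qquad \Psi:=16L\big(|X|\sqrt{|A|}+|Y|\sqrt{|B|}\big)\sqrt\iota,$$

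$$\omega:=\Psi T^{-1/4},\qquad\eta:=2\sqrt{\iota/T},\qquad T_0:=\lceil\sqrt T\rceil,\qquad N:=T-T_0.$$

In each episode, player $i$ has a confidence polytope $\mathcal Q_i^t$ and a lower utility estimate $\underline c_i^t$, both defined below. It selects $\hat q_i^t\in\mathcal Q_i^t$ and runs the induced policy. For player 1 this is $\pi(a|x)\propto\hat q_1^t(x,a)$, taken uniform where undefined.

**Warm-Up.** In the first $T_0$ episodes, $\hat q_i^t$ minimizes $\langle q,\underline c_i^t\rangle$ over $\mathcal Q_i^t$. We then set

$$\hat m_i:=\omega+\frac1{T_0}\sum_{t\le T_0}\langle\hat q_i^t,\underline c_i^t\rangle,\qquad s^0:=b-\hat m_1-\hat m_2+3\omega.\tag{2}$$

**Priced Mirror Descent Step.** From now on, a superscript $k=1,\dots,N$ refers to episode $T_0+k$. Player $i$ keeps an allowance $s_i^k$ for spending above $\hat m_i$ and a cumulative price $M_i^k$. For states in layer $\ell$, the losses are

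$$f_1^k(x,a):=\sum_{y\in Y_\ell,\,a'}\hat q_2^k(y,a')\,r^k(x,y,a,a'),\qquad f_2^k(y,a'):=1-\sum_{x\in X_\ell,\,a}\hat q_1^k(x,a)\,r^k(x,y,a,a').$$

Both take values in $[0,1]$. Let $D(q|q'):=\sum q\ln(q/q')$, summed over transition triples. For a price $\lambda\ge0$, define a candidate and its unused allowance by

$$\hat q_i^k(\lambda):=\operatorname*{argmin}_{q\in\mathcal Q_i^k}\Big\{\langle q,f_i^{k-1}+\lambda\underline c_i^k\rangle+\eta^{-1}D(q|\hat q_i^{k-1})\Big\},\qquad d_i^k(\lambda):=\hat m_i+s_i^k-\langle\hat q_i^k(\lambda),\underline c_i^k\rangle.\tag{3}$$

The player chooses $\lambda_i^k\ge0$ so that $d_i^k:=d_i^k(\lambda_i^k)$ satisfies

$$d_i^k\ge0,\qquad\lambda_i^k\,d_i^k=M_i^{k-1}\big(s_i^{k-1}-s_i^k\big).\tag{4}$$

It plays $\hat q_i^k:=\hat q_i^k(\lambda_i^k)$ and updates

$$M_i^k:=M_i^{k-1}+\lambda_i^k,\qquad z_i^k:=[s_i^k-d_i^k]_+,\qquad s_i^{k+1}:=s_i^k-z_j^k/N.\tag{5}$$

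Here $z_i^k$ is the estimated spending above $\hat m_i$. Each allowance is reduced by the *opponent's* spending.

> **Algorithm 1: Shrinking-Allowance Policy Optimization**
>
> **Input:** $T$, $b$, $p$, and a regret tolerance $\epsilon\in(0,1]$.
>
> 1. Run the warm-up and compute (2).
> 2. Set $s_i^0=s_i^1=s^0$, $M_i^0=\epsilon LT/s^0$ and $f_i^0=0$. Let $\hat q_i^0$ be uniform on the triples of each layer.
> 3. For $k=1,\dots,N$, each player solves (3)–(4), runs the policy induced by $\hat q_i^k$, shares $(\hat q_i^k,z_i^k)$, and applies (5).

If $s^0\le0$ or (4) has no solution, both players follow the warm-up rule until the end. Appendix C shows that this does not happen on the event of Lemma 1, and that (4) is a monotone one-dimensional search.

**Estimation of Confidence Sets.** We describe player 1, as player 2 is symmetric. Let $\nu^t(x,a)$ count visits before episode $t$. Let $\bar P^t(\cdot|x,a)$ be the empirical transition law, taken uniform on the next layer if $\nu^t(x,a)=0$. The polytope $\mathcal Q_1^t$ consists of the occupancy measures, under any layered kernel, that satisfy

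$$\big\|q(x,a,\cdot)-q(x,a)\bar P^t(\cdot|x,a)\big\|_1\le q(x,a)\,\mathrm{rad}^t(x,a),\qquad \mathrm{rad}^t(x,a):=2\sqrt{\frac{|X_{\ell+1}|\,\iota}{\max\{1,\nu^t(x,a)\}}}$$

for all $\ell$, $x\in X_\ell$ and $a\in A$. Let $\bar c_i^t$ be the average of the earlier utility functions, with $\bar c_i^1=0$. Put $\underline c_i^t:=[\bar c_i^t-\sqrt{\iota/t}]_+$ and

$$\mathrm{err}_i^t:=\|\hat q_i^t-q_i^t\|_1+L\|c_i-\underline c_i^t\|_\infty.$$

Note that $|\langle\hat q_i^t,\underline c_i^t\rangle-\langle q_i^t,c_i\rangle|\le\mathrm{err}_i^t$.

**Lemma 1.** *Suppose each $\hat q_i^t\in\mathcal Q_i^t$ is chosen from past observations. With probability at least $1-p$, for both players and all $t,n\le T$,*

$$\Delta(P_i)\subset\mathcal Q_i^t,\qquad\underline c_i^t\le c_i,\qquad\sum_{t\le n}\mathrm{err}_i^t\le\Psi\sqrt n.$$

We call this event $\mathcal E$. The proof is standard and appears in Appendix D.

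## 4. Performance Guarantees

**Theorem 2 (Regret Bound and Constraint Violation).** *Let Assumption 1 hold and fix $\epsilon\in(0,1]$. With probability at least $1-p$, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le\epsilon LT+3\Psi\sqrt T,$$

$$\mathrm{Violation}(T)\le\Big(1-\frac2e-\frac2{e\,(\ln(1/\epsilon)+30)}\Big)\xi T+8\Psi T^{3/4}.$$

With $\epsilon=T^{-1/2}$, each player has regret $\tilde O\big(L(|X|\sqrt{|A|}+|Y|\sqrt{|B|})\sqrt T\big)$, with no dependence on $1/\xi$. The saving of order $\xi T/\ln T$ eventually absorbs the $T^{3/4}$ term, which comes from estimating $m_1$ and $m_2$.

Our lower bounds hold for randomized, centralized algorithms that know the model and even see $r^t$ before episode $t$. They use reward sequences fixed in advance.

**Theorem 3 (Lower Bound).** *Fix $L\ge1$ and $\xi\in(0,L]$. There is a game with slack $\xi$, one state per layer, two actions per player and deterministic utilities for which the following holds. Let $\delta\in(0,1-2/e]$ and $T\ge9/\delta^2$. If an algorithm has $\mathbb E\,\mathrm{Violation}(T)\le(1-2/e-\delta)\xi T$ on every reward sequence, then on some reward sequence*

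$$\mathbb E\,\mathrm{Regret}(T)\ge10^{-6}\,\delta^2e^{-2/(e\delta)}\,LT.$$

In particular, sublinear violation, as guaranteed by Ding et al., entails linear individual regret in the worst case. Theorems 2 and 3 together describe the neighborhood of the threshold.

**Corollary 4 (Minimax Trade-off).** *Fix $L$, the state and action spaces with $|A|,|B|\ge2$, and $\xi\in(0,L]$. Measure regret and violation by their worst-case expectations over such games and reward sequences, and let $T\to\infty$.*

*(a) For $\delta\in(0,1-2/e]$, among algorithms with violation at most $(1-2/e-\delta+o(1))\xi T$, the infimum of $\limsup\mathrm{Regret}(T)/(LT)$ lies between*

$$10^{-6}\delta^2e^{-2/(e\delta)}\qquad\text{and}\qquad e^{30}e^{-2/(e\delta)}.$$

*(b) For $\gamma\in[1/2,1)$, the least violation among algorithms with regret at most $T^\gamma\ln T$ is*

$$\Big(1-\frac2e-\frac{2+o(1)}{e(1-\gamma)\ln T}\Big)\xi T.$$

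If the model is known and the reward is known to be constant, repeating an equilibrium gives zero regret and zero violation. One might therefore hope to overspend only when the rewards actually change. This is impossible.

**Theorem 5 (One Change Suffices).** *For every integer $K\ge4$, there are a game with $L=\xi=1$ and $K+1$ actions per player, a reward $r$, and a constant $\rho_K>0$ with the following property. Let $K$ divide $T$. If an algorithm has $\mathbb E\,\mathrm{Regret}(T)\le\rho_KT$ on every sequence that changes at most once, then on the constant sequence $r^t\equiv r$,*

$$\mathbb E\,\mathrm{Violation}(T)\ge(1-2/e-6/K)\,T.$$

When the budget must be respected, the benchmark has to be weakened. For $\alpha\in(0,1]$, define $\mathrm{Regret}^\alpha(T)$ by replacing $b$ in (1) with $m_1+m_2+\alpha\xi$. Violation is still measured against $b$. An even split of the slack covers $\alpha=1/2$.

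**Corollary 6 (Safe Learning).** *Let $\alpha^\star:=e/(2e-2)$. Run Algorithm 1 with $\epsilon=T^{-1/2}$, replacing $b$ in (2) by $\alpha^\star b+(1-\alpha^\star)(\hat m_1+\hat m_2)$. With probability at least $1-p$,*

$$\mathrm{Regret}^{\alpha^\star}(T)\le4\Psi\sqrt T,\qquad\mathrm{Violation}(T)\le\Big[9\Psi T^{3/4}-\frac{\xi T}{\ln T+60}\Big]_+,$$

*so the violation is zero for large $T$. For each $\alpha\in(\alpha^\star,1]$, there is a game in which no algorithm makes both $\mathbb E\,\mathrm{Regret}^\alpha(T)$ and $\mathbb E\,\mathrm{Violation}(T)$ sublinear uniformly over reward sequences.*

## 5. Concluding Remarks

Under a shared budget and adversarial rewards, the two unilateral conditions of constrained Nash equilibrium cannot in general be met online without overspending. The worst-case cost is a fraction $1-2/e$ of the slack, and unknown transitions do not raise it.

Our absolute constants are not optimized, and a gap of order $\delta^2$ remains in Corollary 4(a). We have also assumed a known number of episodes and full-information feedback. The exact threshold for three or more players is open.

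# Supplementary Materials

## A. Related Work

**Games with constraints.** Sachs et al. (2024) obtain per-round feasibility and regret bounds for a class of fixed games with strongly convex losses. Meng et al. (2023) report sublinear regret and violation in online games with coupled constraints. Theorem 3 rules out such a pair of bounds for the comparators (1) and arbitrary rewards. Yang et al. (2026) show that joint no-regret is PPAD-hard for bidders with private budgets and i.i.d. items. Our lower bounds concern a shared budget and need no complexity assumption. In unconstrained games, Cardoso et al. (2019) and Vyas and Bullins (2026) exhibit a different conflict, between individual regret and earning the hindsight value.

**Long-term constraints.** To one player, the opponent's spending is an additive perturbation of its constraint. Valls et al. (2019) handle exogenous perturbations with a comparator set that may be smaller than the set feasible on average. In our problem, the algorithm chooses both perturbations, and their feedback on each other determines the threshold.

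**Techniques.** Mirror descent over occupancy measures is due to Zimin and Neu (2013), and its confidence-set version to Rosenberg and Mansour (2019). Placing the current penalty inside the update follows Duchi et al. (2010). Condition (4) has the form of the perturbed complementary slackness used in interior-point methods. Multiplicative prices and the constant $1-1/e$ are familiar from online allocation (Mehta et al., 2007). Increasing rewards with an unknown stopping time appear in the lower bounds of Immorlica et al. (2019). Our additions are the coupled allowances, the right-hand side of (4), and the matching analyses.

## B. Proof of Theorem 2

We have $\Psi\ge64L\sqrt\iota$. If $T<\max\{16,\iota\}$, then $\Psi\sqrt T\ge2LT$ and both bounds are trivial. So assume $T\ge\max\{16,\iota\}$. Then

$$T_0\le\tfrac54\sqrt T,\qquad N\ge\tfrac23T,\qquad2\Psi/\sqrt T\le\omega.\tag{6}$$

The rest of the proof is deterministic on $\mathcal E$. During the warm-up, $m_i-\mathrm{err}_i^t\le\langle\hat q_i^t,\underline c_i^t\rangle\le m_i$. Averaging and using $\Psi/\sqrt{T_0}\le\omega$ gives

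$$m_i\le\hat m_i\le m_i+\omega,\qquad\xi+\omega\le s^0\le\xi+3\omega.\tag{7}$$

By Lemma 9, every step is well defined and $0<s_i^k\le s^0$ for $k\le N$. The next inequality, proved in Appendix E, drives both bounds.

**Lemma 7.** *On $\mathcal E$, for every $u\in\Delta(P_i)$ and every real $h\ge\langle u,c_i\rangle-\hat m_i$,*

$$\sum_{k=1}^N\langle\hat q_i^k-u,f_i^k\rangle+M_i^N(s_i^N-h)\le M_i^0(s^0-h)+3L\sqrt{\iota T}.$$

**Regret Analysis.** Let $\chi_i^t:=\langle q_i^t,c_i\rangle-m_i\in[0,L]$. By (7), $z_j^k\le\chi_j^k+\mathrm{err}_j^k$. Hence, by (6),

$$\frac1N\sum_{k=1}^Nz_j^k\le\frac1T\sum_{t=1}^T\chi_j^t+\frac{LT_0}T+\frac{\Psi\sqrt T}N\le\frac1T\sum_{t=1}^T\chi_j^t+\omega.$$

Every $u\in\mathcal U_i$ therefore satisfies

$$\langle u,c_i\rangle-\hat m_i\le\xi-\frac1T\sum_t\chi_j^t\le s^0-\frac1N\sum_kz_j^k\le s_i^N.$$

Lemma 7 with $h=s_i^N$ gives $\sum_k\langle\hat q_i^k-u,f_i^k\rangle\le\epsilon LT+3L\sqrt{\iota T}$.

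For player 1,

$$\langle(q_1^k-u)\cdot q_2^k,r^k\rangle-\langle\hat q_1^k-u,f_1^k\rangle=\langle(q_1^k-u)\cdot(q_2^k-\hat q_2^k),r^k\rangle+\langle q_1^k-\hat q_1^k,f_1^k\rangle.$$

This is at most $\mathrm{err}_2^k+\mathrm{err}_1^k$, since occupancy measures are distributions on each layer and rewards lie in $[0,1]$. Player 2 is symmetric, because the constant in $f_2^k$ cancels. The warm-up contributes at most $LT_0$. Thus

$$\mathrm{Regret}(T)\le\epsilon LT+3L\sqrt{\iota T}+2\Psi\sqrt T+LT_0\le\epsilon LT+3\Psi\sqrt T.$$

**Constraint Violation Analysis.** Apply Lemma 7 with a policy attaining $m_i$ and with $h=0$. The sum on its left is at least $-LT$, so

$$M_i^Ns_i^N\le5LT=(5/\epsilon)\,M_i^0s^0.\tag{8}$$

By (4), the price grows quickly when a player leaves little allowance unused. The cap (8) therefore forces savings. Appendix F quantifies them as follows.

**Lemma 8.** *Let $\kappa:=2-\frac2e-\frac2{e(\ln(1/\epsilon)+30)}$. On $\mathcal E$,*

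$$\sum_{k=1}^N(z_1^k+z_2^k)\le(\kappa N+3)s^0.$$

Estimated spending is at most $\hat m_i$ in the warm-up and at most $\hat m_i+z_i^k$ afterwards. Lemmas 1 and 8, together with (7), give

$$\sum_{t=1}^T(\chi_1^t+\chi_2^t)\le2\omega T+2\Psi\sqrt T+(\kappa T+3)(\xi+3\omega)\le\kappa\xi T+8\omega T.\tag{9}$$

The last step uses (6), $3\kappa\le4$, and $3\xi+9\omega\le\omega T$. The latter holds whenever $\xi\le2L+\omega$. Finally, $\mathrm{Violation}(T)=[\sum_t(\chi_1^t+\chi_2^t)-\xi T]_+$ and $\kappa>1$, so (9) proves the theorem. ∎

## C. Efficient Implementation of (3)–(4)

**Lemma 9.** *On $\mathcal E$, for every $k\le N$, we have $0<s_i^k\le s^0$. The function $d_i^k(\cdot)$ is continuous and nondecreasing, condition (4) has a solution, and $\hat q_i^k$ is strictly positive.*

**Proof.** We use induction on $k$. By (7), $s^0>0$. All earlier $z$'s lie in $[0,s^0]$, so $s^0\ge s_i^k\ge s^0(1-(k-1)/N)>0$.

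The confidence radii are positive, so $\mathcal Q_i^k$ contains a strictly positive measure. The objective in (3) has slope $-\infty$ toward that measure from any point with a zero coordinate. Its minimizer is therefore strictly positive. By strict convexity and compactness, the minimizer is unique and continuous in $\lambda$. Adding the optimality inequalities at two prices shows that $d_i^k(\cdot)$ is nondecreasing.

Let $u^\circ$ attain $m_i$. Then $u^\circ\in\mathcal Q_i^k$ and $\langle u^\circ,\underline c_i^k\rangle\le\hat m_i$. Comparing objectives in (3) gives

$$\lambda\big(s_i^k-d_i^k(\lambda)\big)\le L+\eta^{-1}D(u^\circ|\hat q_i^{k-1}),$$

so $\liminf_{\lambda\to\infty}d_i^k(\lambda)\ge s_i^k>0$.

Put $w:=M_i^{k-1}(s_i^{k-1}-s_i^k)\ge0$. There is thus a least $\lambda\ge0$ with $d_i^k(\lambda)\ge0$ and $\lambda d_i^k(\lambda)\ge w$. If the second inequality were strict, both factors would be positive and a smaller price would qualify. Hence (4) holds. ∎

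Each step is therefore a monotone scalar search over convex programs of polynomial size.

## D. Proof of Lemma 1

We treat player 1 and drop its index. Consider three events.

1. For all $t,x,a$, we have $\|\bar P^t(\cdot|x,a)-P(\cdot|x,a)\|_1\le\mathrm{rad}^t(x,a)$. By Lemma 10 and a union bound over pairs and visit counts, this fails with probability at most $T|X||A|e^{-\iota}$.
2. For all $t$, we have $\|\bar c^t-c\|_\infty\le\sqrt{\iota/t}$. By Hoeffding's inequality, this fails with probability at most $2T|X||A|e^{-\iota}$.
3. Let $\hat P^t$ be the kernel of $\hat q^t$, set to $\bar P^t$ where undefined. Let $\varrho^t(x,a):=\|\hat P^t(\cdot|x,a)-P(\cdot|x,a)\|_1$, and let $I^t$ indicate the pairs visited in episode $t$. For all $n\le T$, we have $\sum_{t\le n}\langle q^t-I^t,\varrho^t\rangle\le L\sqrt{2n\iota}$. The variable $\langle I^t,\varrho^t\rangle\in[0,2L]$ has conditional mean $\langle q^t,\varrho^t\rangle$, so by Azuma–Hoeffding this fails with probability at most $Te^{-\iota}$.

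Over both players, the failure probabilities sum to at most $p$. The first two events give $\Delta(P)\subset\mathcal Q^t$, $\varrho^t\le2\,\mathrm{rad}^t$ and $0\le c-\underline c^t\le2\sqrt{\iota/t}$.

The measures $\hat q^t$ and $q^t$ have the same policy. Their masses at a state $x'\in X_{\ell+1}$ differ by

$$\sum_{x\in X_\ell,\,a}\Big[(\hat q^t-q^t)(x,a)\,\hat P^t(x'|x,a)+q^t(x,a)\,(\hat P^t-P)(x'|x,a)\Big].$$

By induction, the $\ell_1$ error in each layer is at most $\langle q^t,\varrho^t\rangle$. Thus $\|\hat q^t-q^t\|_1\le L\langle q^t,\varrho^t\rangle$.

A pair visited $\nu$ times contributes at most $3\sqrt\nu$ to the sum of $\max\{1,\nu^t\}^{-1/2}$ over its visits. By Cauchy–Schwarz,

$$\sum_{t\le n}\langle I^t,\varrho^t\rangle\le12\sum_\ell\sqrt{|X_\ell||X_{\ell+1}||A|\iota n}\le12|X|\sqrt{|A|\iota n}.$$

Consequently,

$$\sum_{t\le n}\mathrm{err}^t\le L\big(12|X|\sqrt{|A|}+\sqrt2L+4\big)\sqrt{\iota n}\le\Psi\sqrt n.\qquad∎$$

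## E. Proof of Lemma 7

Drop the index $i$. Since $u\in\mathcal Q^k$, Lemma 11 gives

$$\langle\hat q^k-u,f^{k-1}+\lambda^k\underline c^k\rangle\le\eta^{-1}\big(D(u|\hat q^{k-1})-D(u|\hat q^k)-D(\hat q^k|\hat q^{k-1})\big).$$

Its second part gives

$$\langle\hat q^{k-1}-\hat q^k,f^{k-1}\rangle\le\|\hat q^{k-1}-\hat q^k\|_1\le\eta^{-1}D(\hat q^k|\hat q^{k-1})+\eta L/2.$$

Add these inequalities and sum over $k$. Using $f^0=0$, $\langle\hat q^N-u,f^N\rangle\le L$ and $D(u|\hat q^0)\le2L\iota$, we obtain

$$\sum_{k=1}^N\langle\hat q^k-u,f^k+\lambda^k\underline c^k\rangle\le\frac{2L\iota}\eta+\frac{\eta LT}2+L\le3L\sqrt{\iota T}.\tag{10}$$

Next, $\langle\hat q^k,\underline c^k\rangle=\hat m+s^k-d^k$ and $\langle u,\underline c^k\rangle\le\hat m+h$. By (4) and (5),

$$\lambda^k\langle\hat q^k-u,\underline c^k\rangle\ge\lambda^k(s^k-h)-M^{k-1}(s^{k-1}-s^k)=M^k(s^k-h)-M^{k-1}(s^{k-1}-h).$$

These terms telescope, and substituting them into (10) proves the lemma. ∎

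## F. Proof of Lemma 8

Divide all $s$, $z$ and $d$ by $s^0$. This preserves (4) and (5), and (8) becomes $M_i^Ns_i^N\le5M_i^0/\epsilon$. Let $\beta:=1-1/N$, so that $\beta^{N-1}\ge1/e$. Define the savings and their discounted total by

$$v_i^k:=s_i^k-z_i^k=\min\{d_i^k,s_i^k\}\ge0,\qquad G:=\frac1N\sum_{k=1}^N\beta^{N-k}(v_1^k+v_2^k).$$

Then $\frac1N\sum_k(v_1^k+v_2^k)\le eG$. By (5),

$$s_1^{k+1}+s_2^{k+1}=\beta(s_1^k+s_2^k)+\frac{v_1^k+v_2^k}N,\qquad s_1^{k+1}-s_2^{k+1}=\Big(1+\frac1N\Big)(s_1^k-s_2^k)+\frac{v_2^k-v_1^k}N.\tag{11}$$

The first recursion gives

$$\frac1N\sum_k(z_1^k+z_2^k)=2-2\beta^N-G\le2-\frac2e+\frac1N-G.$$

It therefore suffices to show that

$$G\ge\frac2{e(\ln(1/\epsilon)+30)}-\frac2N.\tag{12}$$

This holds if $G>1/40$, because $2/(30e)<1/40$. Assume $G\le1/40$.

**Allowances stay large.** By (11), $s_1^k+s_2^k\ge2\beta^{k-1}$ and $|s_1^k-s_2^k|\le e^2G$. For $k\le N$, it follows that

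$$s_i^k\ge\beta^{k-1}-4G\ge1/4.\tag{13}$$

Hence $\ln(M_i^N/M_i^0)\le\ln(20/\epsilon)\le\Lambda$, where $\Lambda:=\ln(1/\epsilon)+8$.

**Small savings raise prices.** For $2\le k\le N$, put $\theta_k:=\Lambda^2\beta^{2-k}\in[64,e\Lambda^2]$. We claim that

$$N\ln\frac{M_i^k}{M_i^{k-1}}\ge2\sqrt{\theta_kz_j^{k-1}}-\theta_k\Big(v_i^k+\frac1N\Big).\tag{14}$$

The left side is nonnegative. The right side is nonpositive if $z_j^{k-1}=0$. It is also nonpositive if $v_i^k=s_i^k$, since then it is at most $2\sqrt{\theta_k}-\theta_k/4$.

In the remaining case, (4) gives $v_i^k=d_i^k>0$ and $M_i^k/M_i^{k-1}=1+z_j^{k-1}/(Nv_i^k)$. Using $\ln(1+x)\ge x/(1+x)$ and $z_j^{k-1}\le1$, the left side is at least $z_j^{k-1}/(v_i^k+1/N)$. The AM–GM inequality now gives (14).

**Summation.** By (13) and $\sqrt x\ge\min\{x,1\}$,

$$\sqrt{\theta_kz_j^{k-1}}\ge\Lambda\big(1-e(4G+v_j^{k-1})\big).$$

Also, $\theta_k\le e\Lambda^2\beta^{N-k}$. Sum (14) over both players and $2\le k\le N$, and divide by $N$:

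$$2\Lambda\ge2\Lambda\Big(2-\frac2N-(8e+e^2)G\Big)-e\Lambda^2\Big(G+\frac2N\Big).$$

Since $2(8e+e^2)<59$, this implies $2\le(e\Lambda+59)(G+2/N)$. Finally, $e\Lambda+59\le e(\ln(1/\epsilon)+30)$, which proves (12). ∎

## G. Proofs of Theorem 3 and Theorem 5

Both constructions begin by rewarding both players for spending. At an unknown time, one player becomes indifferent and the other is penalized for spending. The penalized player must then stop, which enlarges the set of deviations against which the indifferent player's past is judged.

### Proof of Theorem 3

**The game.** Take $A=B=\{0,1\}$ and $b=\xi$. In every layer, action 1 costs $\xi/L$ and action 0 is free. For values $\vartheta_1^t,\vartheta_2^t\in[-1,1]$, let

$$r^t(a,a'):=\tfrac12+\tfrac14(\vartheta_2^ta'-\vartheta_1^ta).$$

Let $\sigma_i^t\in[0,1]$ be player $i$'s probability of action 1, averaged over layers, and let $\bar\sigma_i$ be its time average. A deviation to the constant probability $\sigma$ is admissible if and only if $\sigma+\bar\sigma_j\le1$. It gains $\frac L4\sum_t\vartheta_i^t(\sigma-\sigma_i^t)$.

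Put $\Lambda:=2/(e\delta)+7\le3/\delta$, so that $T\ge\Lambda^2$. Define

$$w_t:=(1-\Lambda/T)^{T-t},\qquad W_\tau:=\frac1T\sum_{t=1}^\tau w_t=\frac{w_\tau-w_0}\Lambda\le1.$$

The *base sequence* has $\vartheta_1^t=\vartheta_2^t=w_t$. For $1\le\tau\le T$, sequence $(\tau,i)$ agrees with it through episode $\tau$ and then has $\vartheta_i^t=0$ and $\vartheta_j^t=-1$. Let $\rho LT/4$ be the largest expected regret on these sequences. Play through episode $\tau$ has the same law under $(\tau,i)$ as under the base sequence.

**Consequences of low regret.** Under $(\tau,i)$, player $j$ may deviate to $0$ and player $i$ may deviate to $1-\bar\sigma_j$. Hence

$$\frac1T\sum_{t>\tau}\mathbb E\sigma_j^t\le W_\tau+\rho,\qquad\frac1T\sum_{t\le\tau}w_t\mathbb E\sigma_i^t\ge W_\tau(1-\mathbb E\bar\sigma_j)-\rho.$$

Under the base sequence, let $\zeta_t:=\mathbb E[\sigma_1^t+\sigma_2^t]$ and $Z_\tau:=\frac1T\sum_{t\le\tau}\zeta_t$. Substituting the first inequality into the second and adding over $i$ gives

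$$\frac1T\sum_{t\le\tau}w_t\zeta_t\ge W_\tau(2-Z_\tau)-2W_\tau^2-4\rho.\tag{15}$$

This also holds for $\tau=0$.

**Solving the inequalities.** Define

$$H_\tau:=\frac1{w_\tau}\Big(\frac{2w_0}\Lambda+\frac1T\sum_{t=1}^\tau w_t\zeta_t\Big),\qquad J_\tau:=2-Z_\tau+H_\tau,\qquad F_\tau:=\frac{2w_\tau}\Lambda+\frac{4\Lambda\rho}{w_\tau}.$$

Since $2-Z_\tau\le2$ and $W_\tau\le w_\tau/\Lambda$, inequality (15) yields $\Lambda H_\tau\ge2-Z_\tau-F_\tau$. Equivalently,

$$(\Lambda+1)H_\tau\ge J_\tau-F_\tau.\tag{16}$$

Moreover, $H_{\tau+1}=(1-\Lambda/T)H_\tau+\zeta_{\tau+1}/T$. With $\mu:=\Lambda/(\Lambda+1)$, we obtain

$$J_{\tau+1}=J_\tau-\frac\Lambda TH_\tau\le\Big(1-\frac\mu T\Big)J_\tau+\frac{F_\tau}T,\qquad J_0=\frac2\mu.$$

Iterating this and applying (16) at $\tau=T$ gives

$$2-Z_T=J_T-H_T\le\mu J_T+\frac{F_T}\Lambda\le2e^{-\mu}+\frac1T\sum_{\tau=0}^{T-1}F_\tau+\frac{F_T}\Lambda.$$

Summing geometric series gives $\frac1T\sum_{\tau<T}w_\tau\le1/\Lambda$ and $\frac1T\sum_{\tau<T}1/w_\tau\le1/(\Lambda w_0)$. We also have $e^{-\mu}\le(1+1/\Lambda)/e$. Finally, $w_0\ge e^{-\Lambda-1}$, because $\ln(1-x)\ge-x-x^2$ for $x\in[0,1/2]$ and $T\ge\Lambda^2$. Therefore

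$$2-Z_T\le\frac2e+\frac2{e\Lambda}+\frac4{\Lambda^2}+8e^{\Lambda+1}\rho.$$

**Conclusion.** On the base sequence, $\mathbb E\,\mathrm{Violation}(T)\ge(Z_T-1)\xi T$. The hypothesis thus gives $2-Z_T\ge2/e+\delta$. By the choice of $\Lambda$,

$$\delta-\frac2{e\Lambda}=\frac{14}{e\Lambda(\Lambda-7)}\ge\frac5{\Lambda^2}.$$

Hence $\rho\ge(8\Lambda^2e^{\Lambda+1})^{-1}$, and

$$\frac{\rho LT}4\ge\frac{\delta^2e^{-2/(e\delta)}}{288\,e^8}\,LT\ge10^{-6}\delta^2e^{-2/(e\delta)}LT.\qquad∎$$

### Proof of Theorem 5

Take $A=B=\{0,\dots,K\}$ and $b=1$, and let action $a$ cost $a/K$. Use rewards

$$r^t(a,a')=\tfrac12+\tfrac12\big(\phi_1^t(a)-\phi_2^t(a')\big).$$

Player $i$'s regret is then half its regret for the losses $\phi_i^t$. Put $\theta:=1/(2K^2)$, $\rho:=\theta^{K+1}$ and $\rho_K:=\rho/(2K)$. The constant sequence has $\phi_1^t(a)=\phi_2^t(a)=\theta^{a+1}$.

Split time into $K$ equal blocks. Sequence $(k,i)$ follows the constant sequence for $k$ blocks and then has $\phi_i^t=0$ and $\phi_j^t(a)=a/K$. Let $C_i^k$ be player $i$'s spending in the first $k$ blocks, divided by $T$.

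By Markov's inequality, under $(k,i)$ the regret is at most $\rho T/2$ with probability at least $1-1/K$. We claim that on this event

$$K(C_i^k-C_i^{k-1})+C_j^k\ge1-3/K.\tag{17}$$

Let $n:=\lfloor K(1-C_j^k)\rfloor-1$. If $n\le0$, then $C_j^k>1-2/K$ and (17) holds. Suppose $n\ge1$.

Action 0 is always admissible, so player $j$'s average loss is at most $\theta+\rho\le1/K$. Its spending after block $k$ is thus at most $T/K$. It follows that action $n$ is admissible for player $i$, whose average loss is therefore at most $\theta^{n+1}+\rho\le2\theta^{n+1}$.

In block $k$, every action below $n$ has loss at least $\theta^n$. The average probability that player $i$ gives to these actions in that block is thus at most $2K\theta=1/K$. Consequently,

$$K(C_i^k-C_i^{k-1})\ge(1-1/K)\,n/K\ge1-C_j^k-3/K,$$

which proves (17).

Inequality (17) involves only the first $k$ blocks, so it has the same probability under the constant sequence. Its left side is nonnegative and hence has expectation at least $1-4/K$. Let $Z_k:=\mathbb E[C_1^k+C_2^k]$ under that sequence. Adding over players gives

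$$(K+1)Z_k\ge KZ_{k-1}+2-8/K.$$

Using $(1+1/K)^{-K}\le(1+1/K)/e$, we conclude that

$$Z_K\ge(2-8/K)\big(1-(1+1/K)^{-K}\big)\ge2-2/e-6/K.$$

The expected violation is at least $(Z_K-1)T$. ∎

## H. Proofs of Corollary 4 and Corollary 6

**Corollary 4.** The game of Theorem 3 embeds in the given spaces by adding unreachable states and duplicate actions. For the upper bounds, take $p=1/T$, so that the failure event contributes $O(L)$ to each expectation.

(a) For the lower bound, apply Theorem 3 with $\delta'<\delta$ and let $\delta'\uparrow\delta$. For the upper bound, apply Theorem 2 with $\epsilon=e^{30-2/(e\delta)}$ if this is at most 1. Otherwise, follow the warm-up rule throughout. Its regret is at most $LT$, and on $\mathcal E$ its violation is at most $2\Psi\sqrt T$.

(b) For the upper bound, take $\epsilon=T^{\gamma-1}$ and note that $\Psi=O(\sqrt{\ln T})$. For the lower bound, fix $C>1$ and apply Theorem 3 with $\delta=2C/(e(1-\gamma)\ln T)$. It gives regret $\Omega(T^{1-(1-\gamma)/C}/\ln^2T)$, which eventually exceeds $T^\gamma\ln T$. Now let $C\downarrow1$. ∎

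**Corollary 6.** Both upper bounds are trivial if $T<\max\{16,\iota\}$. Otherwise, let $b'$ be the modified budget and $\xi':=b'-m_1-m_2$. On $\mathcal E$, the bounds on $\hat m_i$ in (7) give

$$\alpha^\star\xi\le\xi'\le\alpha^\star\xi+\omega/2.$$

Appendix B is deterministic on $\mathcal E$, so it applies to $b'$ and $\xi'$. The deviations admissible for $b'$ include those defining $\mathrm{Regret}^{\alpha^\star}$, which gives the regret bound. By (9),

$$\sum_t(\chi_1^t+\chi_2^t)-\xi T\le(\kappa\alpha^\star-1)\xi T+9\omega T,\qquad\kappa\alpha^\star-1=-\frac2{(e-1)(\ln T+60)}.$$

This gives the violation bound.

For $\alpha>\alpha^\star$, take the game of Theorem 3 with budget $L$, and raise its budget to $L/\alpha$. Then $\mathrm{Regret}^\alpha$ in the new game equals the regret in the original one. Sublinear violation in the new game gives violation at most $(1/\alpha-1)LT+o(T)$ in the original one. Since $1/\alpha-1<1-2/e$, Theorem 3 forces linear regret. ∎

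## I. Supporting Lemmas

**Lemma 10** (Weissman et al., 2003). *Let $\bar P$ be the empirical law of $n$ i.i.d. samples from a distribution $P$ on $S$ points. For every $x>0$,*

$$\Pr\big(\|\bar P-P\|_1\ge x\big)\le2^Se^{-nx^2/2}.$$

**Lemma 11** (three-point inequality; Chen and Teboulle, 1993). *Let $\mathcal Q$ be a convex set of occupancy measures and $q'$ a strictly positive occupancy measure. Suppose a strictly positive $\hat q$ minimizes $\langle q,\phi\rangle+\eta^{-1}D(q|q')$ over $\mathcal Q$. Then, for all $u\in\mathcal Q$,*

$$\eta\langle\hat q-u,\phi\rangle\le D(u|q')-D(u|\hat q)-D(\hat q|q').$$

*Moreover, Pinsker's inequality in each layer and Cauchy–Schwarz give $D(\hat q|q')\ge\|\hat q-q'\|_1^2/(2L)$.*
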